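\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{definition}[theo]{Definition}
\newtheorem{corollary}[theo]{Corollary}
\newtheorem{proposition}[theo]{Proposition}
\numberwithin{equation}{section}

\def\e{\epsilon}
\def\R{\mathbb R}
\def\HH{\mathcal H}
\def\A{\mathcal A}
\def\II{\mathrm{II}}
\def\pr{\noindent{\bf Proof: }}

\title[Acquisition of moving objects]{Linear versus Non-linear Acquisition of Moving Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let an object $S\subset\R^d$ move by translations. We answer two questions about its images. 1. How accurately can a linear method recover them from $n$ measurements? 2. Which geometric property of $S$ decides this?

For a step-function the error is of order $n^{-1/2}$. We prove that for every bounded semi-algebraic or subanalytic object, whatever its singularities, the error is $n^{-1/(2r)+o(1)}$ with an {\it integer} $r$. Here $r-1$ is the largest number of non-zero principal curvatures at a smooth point of the boundary. We also show that the Fourier transform of $\chi_S$ belongs to $L^p$ if and only if $p>2r/(r+1)$. Both results come from a dissection of $S$ into simplices, whose volumes decay at a rate governed by the dimension of the dual variety of $\partial S$.

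For an arbitrary convex object we determine the error up to a factor depending only on $d$, in terms of the floating bodies of the object.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with two problems:

1. How well can linear methods represent, or recover from measurements, all the images of a moving object?

2. How does the answer depend on the shape of the object?

\medskip

Ettinger, Sarig and Yomdin \cite{ESY} solved the first problem for a moving jump on the line. The step-functions form a ``crinkled arc'' in $L^2$, with Kolmogorov $n$-width of order $n^{-1/2}$. So linear processing of $n$ measurements leaves an error of this order, while non-linear processing of a few measurements is exact. They argued that the lower bound $n^{-1/2}$ persists for every class of images containing translations of objects \cite[Statements 5.2, 5.3]{ESY}, and they proposed algebraic models of images as the alternative.

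Here we find the true limit of linear methods on such models. Let $\HH(S)$ be the family of the functions $\chi_{S+t}$, where $t$ runs over a bounded subset of $\R^d$ with non-empty interior. The results can be summarized in four statements.

\medskip

1. Let $S$ be a bounded subanalytic (for example, semi-algebraic) set with non-empty interior. Let $s=r-1$ be the maximal rank of the Gauss map of its boundary. Then {\it the $n$-width of $\HH(S)$ is $n^{-1/(2r)+o(1)}$} (Theorem \ref{main}). Thus only the exponents $\frac12,\frac14,\dots,\frac1{2d}$ occur. Edges, corners, cusps and all other singularities have no influence on the exponent.

\medskip

2. For the same sets, {\it $\hat\chi_S\in L^p(\R^d)$ if and only if $p>2r/(r+1)$} (Theorem \ref{Lp}).

\medskip

3. For every $\beta>s/(s+2)$ such a set can be cut, up to a null set, into simplices $T_i$ with $\sum|T_i|^\beta<\infty$ (Theorem \ref{dissect}). The threshold is sharp and does not depend on $d$.

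\medskip

4. For an {\it arbitrary} convex body $K$, the $n$-width of $\HH(K)$ and the distribution function of $\hat\chi_K$ are determined by the volumes of the floating bodies of $K$, up to factors depending only on $d$ (Theorem \ref{convex}).

\medskip

Let us compare this with earlier work. The reduction of the widths of translation families to Fourier coefficients goes back to Ismagilov \cite{Is}. The rate $n^{-1/2}$ is known in model reduction as the Kolmogorov barrier; see \cite{OR}, and \cite{AGU} for exact formulas for transport on the line.

Statement 2 is classical at the two ends of the scale. For polyhedra $\hat\chi_S\in L^p$ for all $p>1$ (see \cite{BCT1}). For domains with smooth boundary the threshold is $2d/(d+1)$ (see \cite{He,Le}). For convex bodies the sharp spherical $L^2$ decay is proved in \cite{BHI}; it gives integrability for $p>2d/(d+1)$, whatever the shape. Planar convex bodies admit two-sided estimates of radial averages of $|\hat\chi_K|^2$ by chords \cite{BT,Be}, but the pointwise bound behind them fails in higher dimensions \cite{BCT2}. We do not know of an earlier determination of the threshold for all semi-algebraic sets, or for all convex bodies.

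The main difficulty lies in the intermediate ranks. A hypersurface with degenerate Gauss map is ruled by affine subspaces. Where the ruling is regular, one can cut a neighborhood of the hypersurface into thin planks, in the manner of Seeger, Sogge and Stein \cite{SSS}. But the rulings focus, and there the planks overlap heavily. Singular rulings are a known obstacle in the theory of Fourier integral operators \cite{Ru}. Our key step, Lemma \ref{flags}, finds a regular system of planks along every stratum, however degenerate. It requires no classification of singularities.

Several other ideas are borrowed. Sums of powers of volumes of convex sets were used by Oberlin \cite{Ob} to define an affine dimension. Iterating a plank decomposition after affine rescaling is familiar from Pramanik and Seeger \cite{PS}. We control the rescaled sets by the Yomdin--Gromov lemma. In Section 4 we use Macbeath regions as in B\'ar\'any and Larman \cite{BL}, and the logarithmic Laplace transform as in Klartag \cite{Kl}.

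\section{Families of moving objects in $L^2(\R^d)$}

We use complex scalars, write $|E|$ for Lebesgue measure, and put $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{Tame objects and their rank}

``Definable'' means globally subanalytic. Semi-algebraic sets and bounded subanalytic subsets of $\R^d$ are definable. We use freely the standard properties of this class \cite{DM}: dimension theory, definable choice, and analytic stratification of sets and maps.

\begin{definition}
A tame object is a non-empty compact definable set $S\subset\R^d$ which is the closure of its interior. Let $s$ be the largest number of non-zero principal curvatures at a point where $\partial S$ is an analytic hypersurface. The rank of $S$ is $r=s+1$.
\end{definition}

Every bounded definable set of positive measure differs from a tame object by a null set. The points at which $\partial S$ is an analytic hypersurface are dense in $\partial S$, since $\partial S$ separates every ball centered on it.

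Polyhedra have rank $1$. The product of an $r$-dimensional ball and a cube has rank $r$. The monic polynomials of degree $d\ge2$ with all roots in $[-1,1]$ form a very singular object in $\R^d$, whose rank is $2$ for every $d$.

\subsection{Kolmogorov's $n$-width of $\HH(S)$}

Fix a bounded set $\Omega\subset\R^d$ with non-empty interior. Put $\HH(f)=\{f(\cdot-t):t\in\Omega\}$ and $\HH(S)=\HH(\chi_S)$. The $n$-width of $\HH\subset L^2(\R^d)$ is
\[
W_n(\HH)=\inf_{\dim V\le n}\ \sup_{f\in\HH}\operatorname{dist}(f,V),
\]
where $V$ runs over linear subspaces. The following two theorems are our main results.

\begin{theo}\label{main}
Let $S$ be a tame object of rank $r$. There is $c>0$, and for every $\eta>0$ there is $C_\eta$, such that
\[
c\,n^{-\frac1{2r}}\le W_n(\HH(S))\le C_\eta\,n^{-\frac1{2r}+\eta},\qquad n\ge1 .
\]
\end{theo}

\begin{theo}\label{Lp}
Let $S$ be a tame object of rank $r$. Then $\hat\chi_S\in L^p(\R^d)$ if and only if $p>\frac{2r}{r+1}$.
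\end{theo}

One cannot take $\eta=0$ in general: for a cube a factor $(\log n)^{d-1}$ appears (Section 4.4). We prove the lower bounds in this section and the upper bounds in Section 3.

\subsection{Widths and Fourier coefficients}

Suppose that $\Omega$ and the support of $f\in L^2$ lie in $[-R,R]^d$, and that $\Omega$ contains a translate of $[0,\rho]^d$. Put $L=4R$, $Q=[-2R,2R]^d$ and $\Lambda=\frac{2\pi}L\mathbb Z^d$. The error $\sigma_n(f)$ of the best $n$-term trigonometric approximation of $f$ on $Q$ is given by
\[
\sigma_n(f)^2=L^{-d}\min_{\#E=n}\sum_{k\in\Lambda\setminus E}|\hat f(k)|^2 .
\]
The next fact is essentially due to \cite{Is}. Its proof is the trace computation also used in \cite[Section 2.3]{ESY}.

\begin{proposition}\label{trace}
With $\kappa=\lceil L/\rho\rceil^d$ we have $\sigma_{\kappa n}(f)\le W_n(\HH(f))\le\sigma_n(f)$.
\end{proposition}

\pr All members of $\HH(f)$ are supported in $Q$, and their Fourier coefficients have the same moduli. This gives the upper bound.

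Now let $V$, with $\dim V\le n$, approximate $\HH(f)$ within $W$. Restrict $V$ to $Q$ and identify $Q$ with a torus. This torus is covered by $\kappa$ translates of $\Omega$. The sum $V'$ of the corresponding translates of $V$ approximates within $W$ every translate of $f$ on the torus. Let $p_k$ be the squared norm of the projection of $L^{-d/2}e^{ik\cdot x}$ to $V'$. Averaging the squared distance to $V'$ over all translates, we get
\[
W^2\ge L^{-d}\sum_{k\in\Lambda}|\hat f(k)|^2(1-p_k).
\]
Since $0\le p_k\le1$ and $\sum p_k\le\kappa n$, the right-hand side is at least $\sigma_{\kappa n}(f)^2$. \qed

\medskip

Arranging the coefficients in decreasing order, one obtains Stechkin's inequality
\begin{equation}\label{stechkin}
\sigma_n(f)\lesssim n^{\frac12-\frac1p}\Bigl(\sum_{k\in\Lambda}|\hat f(k)|^p\Bigr)^{1/p},\qquad 0<p<2 .
\end{equation}
If the sum is finite, the $n$-th largest coefficient is $o(n^{-1/p})$, so that $\sigma_n(f)=o(n^{1/2-1/p})$. Take $\zeta\in C_c^\infty$ with $f=\zeta f$. For $p\ge1$ H\"older's inequality gives $|\hat f(k)|^p\lesssim\int|\hat f(\xi)|^p|\hat\zeta(k-\xi)|d\xi$. Summing over $k$, we conclude that
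\begin{equation}\label{LpW}
\hat f\in L^p,\quad 1\le p<2\quad\Longrightarrow\quad\sigma_n(f)=o(n^{\frac12-\frac1p}).
\end{equation}

\subsection{The lower bound}

\begin{proposition}\label{lower}
For a tame object of rank $r$ we have $\sigma_n(\chi_S)\gtrsim n^{-1/(2r)}$.
\end{proposition}

\pr Choose orthogonal coordinates $(x',x_d)$ such that, in a small open set, $S=\{x_d\le\varphi(x')\}$, where $\varphi$ is analytic and its Hessian has rank $s$. For small $\delta>0$ put $D=\chi_S(\cdot-\delta e_d)-\chi_S$. Each line meets $S$ in a bounded number of intervals, so $\|D\|\lesssim\delta^{1/2}$. Let $P$ be the projection in $L^2(Q)$ to the $n$ best frequencies for $\chi_S$. Then $\|D-PD\|\le2\sigma_n(\chi_S)$.

Take real $a\in C_c^\infty(\R^{d-1})$ with small support in the chart and $\int a=1$. Take real $\psi\in C_c^\infty(\R)$ with $\int_0^1\psi=1$ and $\hat\psi(\tau)=O(|\tau|^d)$ at $0$. Put
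\[
g(x)=a(x')\,\psi\bigl((x_d-\varphi(x'))/\delta\bigr).
\]
Then $(D,g)=\delta$, $\|g\|\lesssim\delta^{1/2}$, and
\[
\hat g(\xi)=\delta\,\hat\psi(\delta\xi_d)\int a(x')e^{-i(\xi'\cdot x'+\xi_d\varphi(x'))}dx' .
\]
By Littman's theorem \cite{Li}, the Fourier transform of a smooth compactly supported density on a hypersurface with $s$ non-zero principal curvatures is $O(|\xi|^{-s/2})$. Hence $|\hat g|\lesssim\delta^{1+s/2}$ everywhere, and $\|Pg\|\lesssim n^{1/2}\delta^{1+s/2}$. Therefore
\[
\delta=(D-PD,g)+(D,Pg)\lesssim\delta^{1/2}\sigma_n(\chi_S)+\delta\,(n\delta^r)^{1/2}.
\]
It remains to take $\delta=cn^{-1/r}$ with a small constant $c$. \qed

\medskip

Together with Proposition \ref{trace} this proves the lower bound in Theorem \ref{main}. For $p=2r/(r+1)$ we have $\frac12-\frac1p=-\frac1{2r}$, so (\ref{LpW}) shows that $\hat\chi_S\notin L^p$. As $\hat\chi_S$ is bounded, the same holds for smaller $p$.

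\section{Dissection of tame objects into simplices}

A simplex is always closed and $d$-dimensional. A {\it dissection} of a simplex is a representation of it as a finite union of simplices with disjoint interiors. Throughout this section $\frac s{s+2}<\beta<1$.

\begin{theo}\label{dissect}
Let $S$ be a tame object of rank $s+1$. There is a finite or countable family of simplices $T_i\subset S$ with disjoint interiors, covering $S$ up to a null set, such that $\sum_i|T_i|^\beta<\infty$.
\end{theo}

The proof has three steps. We define a class of negligible sets. We show that it contains all envelopes of $s$-parameter families of hyperplanes. Then we show that it contains all limits of affine images of $\partial S$, which allows us to iterate.

\subsection{``Negligible'' sets}

\begin{definition}
A compact set $X\subset\R^d$ is negligible if, for every simplex $\Delta$ and every $\eta>0$, there is a dissection of $\Delta$ with
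$\sum_{T\cap X\ne\emptyset}|T|^\beta<\eta$.
\end{definition}

\begin{lemma}\label{union}
Compact subsets and finite unions of negligible sets are negligible. Let $X$ be compact, let $X_0\subset X$ be negligible, and let each point of $X\setminus X_0$ have a negligible compact neighborhood in $X$. Then $X$ is negligible.
\end{lemma}

\pr The claim on subsets is clear. For $X_1\cup X_2$, take a dissection for $X_1$ with sum less than $\eta/2$. Keep the simplices which meet $X_1$. Dissect each of the finitely many others for $X_2$, with total sum less than $\eta/2$.

For the last claim, start with a dissection for $X_0$. The simplices which miss $X_0$ meet $X$ in a compact subset of $X\setminus X_0$. This subset is negligible by the first part, and we finish in the same way. \qed

\subsection{Envelopes of hyperplanes}

Let $\A$ be the space of real affine functions on $\R^d$, with a fixed Euclidean norm. We denote by $\bar\ell$ the linear part of $\ell\in\A$.

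\begin{definition}
A compact definable set $X\subset\R^d$ is an $s$-envelope if there are finitely many definable $C^1$ maps $y\mapsto\ell^i_y$ from $[0,1]^s$ to $\A\setminus\{0\}$ such that for each $x\in X$ there are $i$ and $y$ with
\begin{equation}\label{crit}
\ell^i_y(x)=0,\qquad\nabla_y\,\ell^i_y(x)=0 .
\end{equation}
\end{definition}

No non-degeneracy is assumed. A compact definable subset of an $s$-envelope is again an $s$-envelope.

\begin{proposition}\label{envelope}
Every $s$-envelope is negligible.
\end{proposition}

We need some notation. For an analytic submanifold $Y\subset\R^d$ and $x\in Y$, let $C_x\subset\A$ be the space of affine functions vanishing on $x+T_xY$. For $\ell\in C_x$ consider the second fundamental form
$\II_\ell(\tau,\tau')=-\bar\ell(\partial_\tau\partial_{\tau'}x)$,
computed in any local parametrization of $Y$. It is a symmetric bilinear form on $T_xY$. If $x\mapsto\ell_x\in C_x$ is a smooth section, differentiation of the identities $\ell_x(x)=0$ and $\bar\ell_x|_{T_xY}=0$ gives
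\begin{equation}\label{diff}
(\partial_\tau\ell)(x)=0,\qquad\overline{\partial_\tau\ell}\,(\tau')=\II_{\ell_x}(\tau,\tau').
\end{equation}
In particular, {\it $\partial_\tau\ell\in C_x$ if and only if $\tau\in\ker\II_{\ell_x}$}.

\begin{lemma}\label{flags}
Let $X$ be a non-empty $s$-envelope. There is a compact definable $X_0\subset X$, with $\dim X_0<\dim X$, such that the following holds near each point of $X\setminus X_0$. The set $X$ is an analytic manifold $Y$, and there is an analytic family of subspaces $N_x\subset C_x$, of dimension $c\ge1$, such that

(a) the map $x\mapsto N_x$ to the Grassmannian of $\A$ has constant rank $e\le sc$;

(b) the kernel of its differential equals $\mathcal K_x=\bigcap_{\ell\in N_x}\ker\II_\ell$.
\end{lemma}

\pr {\it Step 1. Admissible flags.} Let $U\subset\A$ be the union of the images of the maps $\ell^i$. For a subspace $N\subset\A$, let $U_N$ be the closure of the image of $U\setminus N$ in the projective space $\mathbb P(\A/N)$. Then $\dim U_N\le s$. A linear projection is continuous away from its center. Hence
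\begin{equation}\label{proj}
N\subset N',\quad[\ell]\in U_N,\quad\ell\notin N'\quad\Longrightarrow\quad[\ell]\in U_{N'} .
\end{equation}
Call a flag $0=N^0\subset N^1\subset\dots\subset N^c\subset\A$, with $\dim N^j=j$, {\it admissible} if $N^j/N^{j-1}\in U_{N^{j-1}}$ for all $j$. The admissible flags of length $c$ form a definable set. Each step adds at most $s$ parameters, so this set has dimension at most $sc$.

\smallskip

{\it Step 2. Choice of $N_x$.} We shall remove from $X$ finitely many closed definable sets of smaller dimension; their union is $X_0$. First, we may assume that what remains is an analytic manifold $Y$. Next, we may assume that (\ref{crit}) is solved on $Y$ by a locally constant $i$ and an analytic $y(x)$. Differentiating $\ell^i_{y(x)}(x)=0$, we see that $\ell^i_{y(x)}\in C_x$. So $C_x$ contains an admissible flag of length one.

For each $x$ choose, definably, an admissible flag $N^1_x\subset\dots\subset N^c_x=N_x$ in $C_x$ {\it of maximal length}. After a further removal, $c$ is locally constant, the flag is analytic in $x$, and the rank $e$ and $\dim\mathcal K_x$ are locally constant. Step 1 gives (a).

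\smallskip

{\it Step 3. Proof of (b).} If $\tau$ is in the kernel of the differential, then $\partial_\tau\ell\in N_x\subset C_x$ for all sections $\ell$ of $N$. So $\tau\in\mathcal K_x$.

Suppose that $\mathcal K_x$ is strictly larger at some point. Integrating an analytic vector field in $\mathcal K$, we get an analytic arc $x(t)$ tangent to $\mathcal K$ along which $N(t)=N_{x(t)}$ is not constant. By (\ref{diff}), the derivative of every analytic section of $N(t)$ lies in $C_{x(t)}$. We shall lengthen the flag at some point of this arc.

Put $N^*=\bigcap_tN(t)$. This is a proper subspace of each $N(t)$. Let $j$ be the least index such that $N^j_{x(t)}\not\subset N^*$ for some $t$. On a small interval $I$ choose an analytic section
\[
\ell(t)\in N^j_{x(t)}\setminus N^* .
\]
If all derivatives $\ell^{(m)}(t)$ belonged to $N(t)$ for all $t\in I$, then by analyticity $\ell(t')\in N(t)$ for all $t'\in I$ and all $t$. This contradicts $\ell(t')\notin N^*$. So there is a least $m\ge1$ such that $\ell^{(m)}(t_0)\notin N(t_0)$ for some $t_0\in I$.

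By the minimality of $m$, the function $\ell^{(m-1)}(t)$ is a section of $N(t)$. Therefore
\[
\ell^{(m)}(t_0)\in C_{x(t_0)} .
\]
On the other hand, modulo $N(t_0)$ we have
\[
\ell(t)=\frac{(t-t_0)^m}{m!}\,\ell^{(m)}(t_0)+O(|t-t_0|^{m+1}).
\]
So $\ell(t)\notin N(t_0)$ for $t\ne t_0$ close to $t_0$. By the choice of $j$ we have $N^{j-1}_{x(t)}\subset N^*\subset N(t_0)$, and $\ell(t)$ spans $N^j_{x(t)}/N^{j-1}_{x(t)}$. Admissibility and (\ref{proj}) now give $[\ell(t)]\in U_{N(t_0)}$. This set is closed, and so $[\ell^{(m)}(t_0)]\in U_{N(t_0)}$.

Thus $N(t_0)+\R\,\ell^{(m)}(t_0)$ extends our flag to a longer admissible flag in $C_{x(t_0)}$. This contradicts maximality. \qed

\begin{lemma}\label{planks}
Let $Y$ and $N_x$ satisfy (a) and (b). Then each $x_0\in Y$ has a negligible compact neighborhood in $Y$.
\end{lemma}

\pr By the constant rank theorem, near $x_0$ the space $N_x$ has a basis $a_1(v),\dots,a_c(v)\in\A$ which depends analytically on $v=v(x)\in\R^e$. Here $v$ is a submersion, $v(x_0)=0$, and $\ker dv=\mathcal K_x$ by (b). The first identity in (\ref{diff}) gives
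\begin{equation}\label{second}
a_i(v)(x)=0,\qquad\partial_{v_j}a_i(v)(x)=0\qquad\text{for }x\in Y,\ v=v(x).
\end{equation}
By the second identity and the symmetry of $\II$, the linear parts of the functions $\partial_{v_j}a_i(0)$ have on $T_{x_0}Y$ the common kernel $\mathcal K_{x_0}$. It has codimension $e$. So among the functions $\partial_{v_j}a_i(v)$ we can choose $b_1(v),\dots,b_e(v)$ whose linear parts at $v=0$ are independent on $T_{x_0}Y$. Write $a=(a_i)$ and $b=(b_j)$. This choice has two consequences.

First, the $\bar a_i(0)$ are independent and vanish on $T_{x_0}Y$. Hence the $c+e$ forms $\bar a_i(v),\bar b_j(v)$ are uniformly independent for small $v$.

Second, differentiation of $b(v(x))(x)=0$ along $Y$ gives
\[
\partial_vb(0)(x_0)\,dv(\tau)=-\bar b(0)(\tau).
\]
The right-hand side maps $T_{x_0}Y$ onto $\R^e$, so the matrix $\partial_vb(0)(x_0)$ is invertible. Hence there are a small ball $B$ about $0\in\R^e$ and a small closed cube $Q_0$ centered at $x_0$ such that the maps $v\mapsto b(v)(x)$, $x\in Q_0$, are uniformly bi-Lipschitz on $B$. We may assume that $Y\cap Q_0$ is compact and that $v(Y\cap Q_0)\subset\frac12B$.

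For small $t>0$ and $v\in B\cap t\mathbb Z^e$ define the plank
\[
P_v=\{x\in Q_0:\ |a(v)(x)|_\infty\le At^2,\ \ |b(v)(x)|_\infty\le At\}.
\]
There are $O(t^{-e})$ planks, each of volume $O(t^{2c+e})$. Let $Q_1$ be the closed cube concentric with $Q_0$ of half the size. If $A$ is a large constant, then by (\ref{second}) and Taylor's formula each point of $Y\cap Q_1$ is interior to some plank. If $P_v$ meets $P_{v'}$, the bi-Lipschitz property gives $|v-v'|\lesssim t$. So {\it each plank meets a bounded number of others}.

Let $\Delta$ be a simplex, and order the planks. Cut each $P_v\cap\Delta$ by the facet hyperplanes of the earlier planks which meet it. Discard the cells lying in earlier planks, and triangulate the remaining $d$-dimensional cells. This produces a bounded number of simplices in each plank. The closure of the rest of $\Delta$ is a finite union of polytopes which misses $Y\cap Q_1$; triangulate it arbitrarily. In the resulting dissection
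\[
\sum_{T\cap Y\cap Q_1\ne\emptyset}|T|^\beta\lesssim t^{\beta(2c+e)-e}.
\]
By (a) we have $\frac e{2c+e}\le\frac s{s+2}<\beta$, so this tends to zero with $t$. \qed

\medskip

Proposition \ref{envelope} now follows by induction on $\dim X$. The set $X_0$ of Lemma \ref{flags} is empty or is an $s$-envelope of smaller dimension, and we apply Lemmas \ref{planks} and \ref{union}.

\subsection{Affine rescaling}

We use two known theorems.

\smallskip

{\it The Yomdin--Gromov lemma} (\cite{Yo,Gr}; for definable families see \cite{PW}). Let $U_\lambda$ be a definable family of non-empty subsets of the unit ball, of dimension at most $s$. Then there are finitely many definable families of $C^2$ maps $(0,1)^s\to U_\lambda$, with uniformly bounded derivatives of orders at most two, whose images cover $U_\lambda$ for each $\lambda$.

\smallskip

{\it Definability of limits} (see \cite{LS}). A Hausdorff limit of members of a bounded definable family of compact sets is definable.

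\smallskip

Fix a simplex $\Delta_0$ of volume one.

\begin{lemma}\label{limit}
Let $A_k$ be invertible affine maps, and let the non-empty sets $A_k(\partial S)\cap\Delta_0$ converge to a compact set $X$ in the Hausdorff metric. Then $X$ is negligible.
\end{lemma}

\pr At a smooth point $x\in\partial S$ let $\ell_x\in\A$ be the function of norm one which vanishes on the tangent hyperplane and increases outwards. The map $x\mapsto\ell_x$ has the same rank as the Gauss map. By stratification, a dense subset of $\partial S$ is a finite union of definable analytic hypersurfaces $Z_\alpha$, each of which is mapped submersively onto a definable analytic manifold $U_\alpha$ of dimension at most $s$. By the first identity in (\ref{diff}), for $x\in Z_\alpha$ the function $\ell\mapsto\ell(x)$ on $U_\alpha$ vanishes at $\ell_x$ together with its differential.

For an invertible affine map $A$ put
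\[
U_{\alpha,A}=\{\ell\circ A^{-1}/\|\ell\circ A^{-1}\|:\ \ell\in U_\alpha\}.
\]
These manifolds form a definable family. For $x\in A(Z_\alpha)$ the function $\ell\mapsto\ell(x)$ again has a critical zero on $U_{\alpha,A}$.

Apply the Yomdin--Gromov lemma to these families, and extend the maps to the closed cube. For each $k$ we obtain a fixed number of maps $\ell^{i,k}$ from $[0,1]^s$ to the unit sphere of $\A$, with uniformly bounded and uniformly Lipschitz first derivatives. They satisfy (\ref{crit}) for a dense set of points of $A_k(\partial S)$, and so by compactness for all its points.

Along a subsequence, $\ell^{i,k}\to\ell^i$ in $C^1$. The maps $\ell^i$ take values in the unit sphere. They are definable, since their graphs are Hausdorff limits. Let $X'$ be the set of those $x\in\Delta_0$ which satisfy (\ref{crit}) for some $i$ and $y$. Then $X'$ is an $s$-envelope, and passage to the limit in (\ref{crit}) shows that $X\subset X'$. Proposition \ref{envelope} completes the proof. \qed

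\begin{corollary}\label{step}
There is $M$ such that every simplex $\Delta\subset\R^d$ has a dissection into at most $M$ simplices with
$\sum_{T\cap\partial S\ne\emptyset}|T|^\beta\le\frac12|\Delta|^\beta$.
\end{corollary}

\pr Let $\mathcal X$ be the closure, in the Hausdorff metric, of the family of all non-empty sets $A(\partial S)\cap\Delta_0$. It is compact. By Lemma \ref{limit}, for each $X\in\mathcal X$ there is a dissection of $\Delta_0$ with $\sum_{T\cap X\neq\emptyset}|T|^\beta\le\frac12$. The simplices are closed, so the same dissection serves all sets close to $X$. Thus finitely many dissections serve all of $\mathcal X$. Now map $\Delta$ affinely onto $\Delta_0$. \qed

\medskip

\noindent{\bf Proof of Theorem \ref{dissect}:} Start with a simplex $\Delta\supset S$ and dissect it by Corollary \ref{step}. Call a simplex final if it misses $\partial S$, and active otherwise. Dissect each active simplex in the same way, and continue.

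The active simplices of generation $k$ satisfy $\sum|T|^\beta\le2^{-k}|\Delta|^\beta$. In particular, their total volume tends to zero. Each has at most $M$ children, so the sum of $|T|^\beta$ over all final simplices is at most $2M|\Delta|^\beta$. A final simplex either lies in $S$ or misses $S$. Those of the first kind form the required family. \qed

\subsection{The upper bound}

We now finish the proofs of Theorems \ref{main} and \ref{Lp}. Let $\frac{2r}{r+1}<p<2$. Then $p-1>\frac s{s+2}$, so we can apply Theorem \ref{dissect} with some $\beta<p-1$.

The characteristic function of a simplex is the product of a function in $C_c^\infty$ and characteristic functions of half-spaces. By the theorem of M.~Riesz, half-spaces are Fourier multipliers of $L^q$ for $1<q<\infty$. Together with affine invariance this gives $\|\hat\chi_T\|_q=C_q|T|^{1-1/q}$ with $C_q<\infty$.

Let $f_j$ be the sum of those $\chi_{T_i}$ for which $2^{-j-1}<|T_i|\le2^{-j}$. The number of terms is $m_j\lesssim2^{j\beta}$. By the triangle inequality and by disjointness, respectively,
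\[
\|\hat f_j\|_q\lesssim m_j2^{-j(1-1/q)},\qquad\|\hat f_j\|_2\lesssim m_j^{1/2}2^{-j/2}.
\]
Take $1<q<p$ and write $\frac1p=\frac\theta q+\frac{1-\theta}2$. H\"older's inequality gives
\[
\|\hat f_j\|_p\lesssim m_j^{(1+\theta)/2}\,2^{-j(1-1/p)} .
\]
As $q\to1$ we have $(1+\theta)/2\to1/p$. Since $\beta/p<1-1/p$, for $q$ close to $1$ these norms are summable in $j$. Hence $\hat\chi_S\in L^p$. For $p\ge2$ this is trivial, and Theorem \ref{Lp} is proved.

By (\ref{LpW}) and Proposition \ref{trace}, $W_n(\HH(S))\lesssim n^{1/2-1/p}$. Letting $p$ decrease to $2r/(r+1)$ completes the proof of Theorem \ref{main}. \qed

\medskip

\noindent{\it Remark.} The same computation shows that Theorem \ref{dissect} fails for every exponent $0<\beta<\frac s{s+2}$. Such a family of simplices would give $\hat\chi_S\in L^{2r/(r+1)}$.

\section{Convex objects}

For convex objects we can drop tameness and remove the loss $n^\eta$. In this section $K$ is any convex body with $|K|=1$, and $\Omega=K$. In Sections 4.1--4.3 {\it all constants depend only on $d$}. Put
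\begin{gather*}
B_x=(K-x)\cap(x-K),\qquad u(x)=|B_x|,\\
w(\e)=|\{x\in K:u(x)\le\e\}|,\qquad\Gamma(\e)=w(\e)/\e^2 .
\end{gather*}
The set $x+B_x$ is the Macbeath region of $x$. By \cite{BL}, $w(\e)$ is comparable to the volume of the wet part of $K$. This is the union of all caps of volume at most $\e$, that is, the complement of the floating body.

\begin{theo}\label{convex}
(i) For $0<\e\le\e_0(d)$ we have $|\{\xi:|\hat\chi_K(\xi)|>\e\}|\asymp w(\e)/\e^2$.

(ii) Let $\e_n$ be the largest root of the equation $w(\e)=n\e^2$. Then
\[
W_n(\HH(K))\asymp\sqrt{w(\e_n)},\qquad n\ge1 .
\]
\end{theo}

Here $\e_n=\max\{\e>0:w(\e)\ge n\e^2\}\le1$. The maximum exists and is a root, because $w$ is non-decreasing and right-continuous, and $w(\e)\gtrsim\e$ on $(0,1]$ by (\ref{double}) below. Both assertions are invariant under volume-preserving affine maps. So by John's theorem we may assume that the numbers $R$ and $\rho$ of Section 2.3 depend only on $d$.

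\subsection{The Laplace transform}

Let $h$ be the support function of $K$. Put
\[
\Phi(\xi)=\int_Ke^{\xi\cdot y-h(\xi)}dy,\qquad\nu(\e)=|\{\Phi>\e\}| .
\]

\begin{lemma}\label{laplace}
For all $\e>0$ and $\lambda\ge1$,
\begin{equation}\label{double}
w(\lambda\e)\lesssim\lambda\,w(\e),\qquad\text{that is,}\qquad\Gamma(\lambda\e)\lesssim\Gamma(\e)/\lambda .
\end{equation}
Moreover, $\nu(\e)\gtrsim\Gamma(\e)$ for $\e\le\e_1(d)$.
\end{lemma}

\pr Let $x(\xi)$ and $\Sigma(\xi)$ be the mean and the covariance matrix of the log-concave probability density $e^{\xi\cdot y-h(\xi)}/\Phi(\xi)$ on $K$. The map $\xi\mapsto x(\xi)$ is the gradient of $\log\int_Ke^{\xi\cdot y}dy$. As is well known, it is a diffeomorphism of $\R^d$ onto the interior of $K$, with differential $\Sigma(\xi)$. We claim that
\begin{equation}\label{chain}
\Phi(\xi)\lesssim(\det\Sigma(\xi))^{1/2}\lesssim u(x(\xi))\lesssim\Phi(\xi).
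\end{equation}

Let $E$ be the image of the unit ball under $\Sigma^{1/2}$. By Chebyshev's inequality the set $x(\xi)+\sqrt{2d}\,E$ has probability at least $\frac12$. The density is at most $1/\Phi$, and this gives the first inequality.

A centered log-concave random variable $X$ satisfies $(\mathbb EX^2)^{1/2}\lesssim\mathbb E|X|\le2\operatorname{ess\,sup}X$. Applying this to all linear functionals, we get $cE\subset K-x(\xi)$. Hence $cE\subset B_{x(\xi)}$, which gives the second inequality.

Finally, let $y_0\in K$ satisfy $\xi\cdot y_0=h(\xi)$. Then
\begin{equation}\label{mono}
\lambda^d\,\Phi(\lambda\xi)=\int_{\lambda(K-y_0)}e^{\xi\cdot z}dz\quad\text{is non-decreasing in }\lambda>0 .
\end{equation}
The logarithmic derivative at $\lambda=1$ gives $h(\xi)-\xi\cdot x(\xi)\le d$. Jensen's inequality on the symmetric set $x(\xi)+B_{x(\xi)}$ now yields $\Phi(\xi)\ge e^{-d}u(x(\xi))$. This proves (\ref{chain}).

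Put $I(\e)=\int_{\Phi\le\e}\Phi^2d\xi$. By (\ref{chain}) and the change of variables $x=x(\xi)$, we have $\int\Phi^2\lesssim1$ and $w(c\e)\lesssim I(\e)\lesssim w(C\e)$. By (\ref{mono}) the function $\e\nu(\e)$ is non-increasing. Therefore
\[
J(\e)=\int\min(\Phi,\e)^2d\xi=\int_0^\e2t\,\nu(t)\,dt
\]
is concave, and $J(\e)\ge2\e^2\nu(\e)$. As $J=I+\e^2\nu$, we get $I\le J\le2I$. Concavity now gives $w\asymp J$, and (\ref{double}) follows.

By the Brunn--Minkowski inequality $u^{1/d}$ is concave. For the same reason $g(t)=|\{u^{1/d}>t\}|^{1/d}$ is concave for $0\le t<\max u^{1/d}$. Since $g(0)=1$, we get $1-g(\theta t)\le\theta(1-g(t))$ for $0<\theta\le1$. At the centroid $u\ge d^{-d}$. Thus $w(\theta^d\e)\le d\,\theta\,w(\e)$ for $\e<d^{-d}$. Hence there is a constant $\theta_0>0$ with $J(\theta_0\e)\le\frac12J(\e)$ for these $\e$. But $J(\e)\le J(\theta_0\e)+\e^2\nu(\theta_0\e)$, so
\[
\nu(\theta_0\e)\gtrsim\Gamma(\e)\ge\theta_0^2\,\Gamma(\theta_0\e).
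\]
This completes the proof. \qed

\subsection{A smooth approximation of $\chi_K$}

\begin{lemma}\label{smooth}
For each $\e>0$ there is a smooth function $F$ supported in $K$ such that
\[
\|\chi_K-F\|^2\lesssim w(\e),\qquad\int|\hat F|^{1/2}d\xi+\sum_{k\in\Lambda}|\hat F(k)|^{1/2}\lesssim\e^{-3/2}w(\e).
\]
\end{lemma}

\pr The set $B_x$ consists of those $z$ for which $|\bar\ell(z)|\le\ell(x)$ for all $\ell\in\A$ non-negative on $K$. Hence, for $0<a<1$,
\begin{equation}\label{slow}
y\in x+aB_x\quad\Longrightarrow\quad(1-a)B_x\subset B_y\subset(1+a)B_x .
\end{equation}
Fix $a=1/(12\sqrt d)$. Take a maximal family of interior points $x_i$ for which the sets $x_i+aB_{x_i}$ are disjoint, and put $u_i=u(x_i)$. By John's theorem there are ellipsoids $E_i$, images of the unit ball under linear maps $A_i$, with $E_i\subset B_{x_i}\subset\sqrt d\,E_i$. By maximality and (\ref{slow}), each interior point of $K$ lies in some $x_i+3aB_{x_i}\subset x_i+\frac14E_i$.

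If $x\in x_i+\frac12E_i$, then $\frac23B_x\subset B_{x_i}\subset2B_x$. The corresponding disjoint sets $x_i+aB_{x_i}$ lie in $x+2B_x$ and have volume $\gtrsim u(x)$. So the sets $x_i+\frac12E_i$ have bounded overlap, and $\|A_j^{-1}A_i\|\lesssim1$ when two of them meet.

Let $\psi\ge0$ be smooth, equal to $1$ for $|z|\le\frac14$, and supported in $|z|<\frac12$. Put $\psi_i(x)=\psi(A_i^{-1}(x-x_i))$ and $\phi_i=\psi_i/\sum_j\psi_j$. The derivatives of each order of $\phi_i(x_i+A_iz)$ are bounded uniformly in $i$. Hence
\[
|\hat\phi_i(\xi)|\lesssim u_i\,(1+|A_i^T\xi|)^{-2d-2}.
\]
Since $\|A_i\|\lesssim1$, both the integral of $|\hat\phi_i|^{1/2}$ and its sum over $\Lambda$ are $O(u_i^{-1/2})$.

Put $F=\sum_{u_i>\e}\phi_i$. Then $0\le\chi_K-F\le1$, and by (\ref{slow}) this difference vanishes where $u>2^d\e$. With (\ref{double}) this gives the first bound. By disjointness and (\ref{double}), the number of $i$ with $2^k\e<u_i\le2^{k+1}\e$ is $O(w(\e)/\e)$ for each $k\ge0$. So $\sum_{u_i>\e}u_i^{-1/2}\lesssim\e^{-3/2}w(\e)$, which gives the second bound. \qed

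\subsection{Proof of Theorem \ref{convex}}

Write $\mu(\e)=|\{|\hat\chi_K|>\e\}|$. By Lemma \ref{smooth} and Chebyshev's inequality, $\mu(\e)\lesssim\Gamma(\e)$ for all $\e>0$. Then by (\ref{double})
\begin{equation}\label{logplus}
\mathcal L(\e):=\int\log_+\frac{|\hat\chi_K|}\e\,d\xi=\int_\e^\infty\mu(t)\frac{dt}t\lesssim\Gamma(\e).
\end{equation}

For the lower bound fix $\xi$ and consider $G(z)=\int_Ke^{z(\xi\cdot y-h(\xi))}dy$. This entire function is bounded for $\operatorname{Re}z\ge0$. We have $G(1)=\Phi(\xi)$ and $|G(\pm i\tau)|=|\hat\chi_K(\tau\xi)|$. Subharmonicity of $\log|G|$ gives
\[
\log\Phi(\xi)\le\int_0^\infty\log|\hat\chi_K(\tau\xi)|\,dP(\tau),\qquad dP=\frac2\pi\,\frac{d\tau}{1+\tau^2}.
\]
Put $b(\tau)=\max(1,\tau^{-d})$ and $\gamma=1+\int\log b\,dP<\infty$. If $\Phi(\xi)>e^\gamma\e$, then
\[
1\le\int_0^\infty\log_+\frac{|\hat\chi_K(\tau\xi)|}{b(\tau)\,\e}\,dP(\tau).
\]
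Integrate over such $\xi$. For $\e\le\e_0=e^{-\gamma}\e_1$ and $0<\eta<1$, Lemma \ref{laplace} gives
\[
\Gamma(\e)\lesssim\nu(e^\gamma\e)\le\int_0^\infty\tau^{-d}\mathcal L(b(\tau)\e)\,dP(\tau)\le C\eta\,\Gamma(\e)+\eta^{-d}\mathcal L(\e).
\]
Here the range $\tau\le\eta$ was estimated by (\ref{logplus}) and (\ref{double}). Taking $\eta$ small, we get $\mathcal L(\e)\gtrsim\Gamma(\e)$. Finally, for $\lambda>1$,
\[
\mathcal L(\e)\le\mu(\e)\log\lambda+\mathcal L(\lambda\e)\le\mu(\e)\log\lambda+C\,\Gamma(\e)/\lambda .
\]
A large constant $\lambda$ gives $\mu(\e)\gtrsim\Gamma(\e)$. This proves (i).

For (ii) take $F$ from Lemma \ref{smooth} with $\e=\e_n$. By Proposition \ref{trace} and (\ref{stechkin}) with $p=\frac12$,
\[
W_n\le\|\chi_K-F\|+\sigma_n(F)\lesssim w(\e_n)^{1/2}+n^{-3/2}\e_n^{-3}w(\e_n)^2=2\,w(\e_n)^{1/2}.
\]
Conversely, for each $\omega\in\R^d$ the family $\HH(e^{-i\omega\cdot x}\chi_K)$ has the same widths as $\HH(K)$. So Proposition \ref{trace} gives
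\[
\#\{k\in\Lambda:|\hat\chi_K(k+\omega)|>\e\}\le\kappa n+L^d\e^{-2}W_n^2 .
\]
Integrating over $\omega$ in a cell of $\Lambda$, we get $\mu(\e)\lesssim n+\e^{-2}W_n^2$. For small $\theta>0$, (i) and (\ref{double}) give $\mu(\theta\e_n)\gtrsim\Gamma(\e_n)/\theta=n/\theta$. Taking for $\theta$ a small constant, we obtain $W_n^2\gtrsim n\e_n^2=w(\e_n)$. \qed

\subsection{Examples}

By \cite{BL}, for small $\e$,
\[
\e\log^{d-1}(1/\e)\lesssim w(\e)\lesssim\e^{2/(d+1)} .
\]
The two extreme orders are attained by polytopes and by smooth bodies, respectively. So for every convex body
\[
n^{-1/2}(\log n)^{d-1}\lesssim W_n(\HH(K))\lesssim n^{-1/(2d)},
\]
with the same extreme cases. For bodies which are both tame and convex our two approaches can be combined.

\begin{corollary}\label{both}
Let $K$ be a tame convex body of rank $r$. There is an integer $j\ge0$ such that, for $\e\le\frac12$ and $n\ge2$, with constants depending on $K$,
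\[
w(\e)\asymp\e^{\frac2{r+1}}\log^j(1/\e),\qquad W_n(\HH(K))\asymp n^{-\frac1{2r}}(\log n)^{\frac{j(r+1)}{2r}} .
\]
\end{corollary}

\pr The function $u(x)$ is comparable to the definable function $\max\{|\det(z_1,\dots,z_d)|:z_i\in B_x\}$. By \cite{CLR}, the volumes of the members of a bounded definable family are given by a polynomial in definable functions and their logarithms. Together with Puiseux expansions and (\ref{double}), this gives $w(\e)\asymp\e^\alpha\log^j(1/\e)$ for some $\alpha$ and some integer $j\ge0$.

By Theorem \ref{convex}(i), $\hat\chi_K\in L^p$ if and only if $\int_0^1\e^{p-3}w(\e)d\e<\infty$, that is, if and only if $p>2-\alpha$. Theorem \ref{Lp} forces $\alpha=2/(r+1)$. Now apply Theorem \ref{convex}(ii). \qed

\section{Linear versus non-linear acquisition: some conclusions}

We return to the comparison made in \cite{ESY}, now for a tame object $S$ of rank $r$.

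\subsection{Model-based acquisition}

The $d$ first-order moments of the image $\chi_{S+t}$ determine $t$, and so they determine the image exactly. The squared distance between two images is comparable to $|t-t'|$. Hence the covering number of $\HH(S)$ is of order $\e^{-2d}$, and about $2d\log_2(1/\e)$ bits describe an image with accuracy $\e$. The shape of the object plays no role here.

\subsection{Linear acquisition}

Suppose that $n$ measurements of any kind are followed by linear processing. All outputs then lie in one subspace of dimension at most $n$. By Theorem \ref{main}, accuracy $\e$ requires $n\gtrsim\e^{-2r}$. Conversely, $\e^{-2r-o(1)}$ suitably chosen Fourier coefficients suffice.

For step-functions the linear dimension and the covering number have the same order. We see that this remains true exactly when $r=d$. We also see that the exponent $\frac12$ in Statements 5.2 and 5.3 of \cite{ESY} is attained exactly when $r=1$, that is, for polyhedra. In the plane, a single curved arc on the boundary raises the cost from $\e^{-2-o(1)}$ to $\e^{-4}$.

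\subsection{Two open problems}

Our results concern translations, and for non-convex objects they determine only the exponent. This leaves two questions.

\medskip

\noindent{\bf Problem 1.} Is $W_n(\HH(S))$ comparable to $n^{-1/(2r)}$ times a power of $\log n$ for every tame object, as in Corollary \ref{both}?

\medskip

\noindent{\bf Problem 2.} Let $S_t$ be any bounded definable family of sets whose widths are all positive. Is its $n$-width always $n^{-1/(2r)+o(1)}$ with an integer $r$?

\end{document}
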